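# On the necessity of depth for optimal rates in hierarchical regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function built from $l$ layers of low-dimensional modules can be estimated at a dimension-free rate by networks that copy these layers. We show that, among networks with any fixed number of modules per layer, no layer can be saved. For Lipschitz continuous modules, least squares estimates based on such sigmoidal networks attain the optimal rate up to a logarithmic factor if and only if they have at least $l$ layers of modules. With fewer layers they lose a power of the sample size, however many neurons they use. For modules of any smoothness $p\ge1$, the same loss occurs for least squares under a smoothness constraint. Furthermore, superpositions of Lipschitz or smoother functions form a strict hierarchy with respect to depth, whereas the continuous hierarchy collapses at depth two by Kolmogorov's theorem.

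*AMS classification:* Primary 62G08; secondary 41A25, 26B40.

*Key words and phrases:* depth separation, hierarchical interaction models, neural networks, nonparametric regression, rate of convergence, superpositions.

## 1 Introduction

### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. An estimate $m_n$ of the regression function $m(x)=\mathbf E\{Y\mid X=x\}$ is judged by its $L_2$ error $\int|m_n-m|^2\,d\mathbf P_X$. We measure smoothness as follows.

**Definition 1.** Let $p\ge1$ and $q=\lceil p\rceil-1$. A function $h:\mathbb R^D\to\mathbb R$ is **$(p,C)$-smooth** if its partial derivatives of order $q$ are Hölder continuous with exponent $p-q$ and constant $C$. We write $\|h\|_{(p)}$ for the smallest such $C$ that also bounds the absolute values of all partial derivatives of orders $0,\dots,q$.

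For $(p,C)$-smooth $m$ the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)), which is slow when $d$ is large.

### 1.2 Hierarchical models

Kohler and Krzyżak (2017) described modular systems by generalized hierarchical interaction models of order $d^*$. At level $0$ these are the functions of $d^*$ linear forms. At level $l+1$ they are finite sums of terms $g(f_1,\dots,f_{d^*})$, where the $f_i$ have level $l$. Bauer and Kohler (2019) proved that, for $(p,C)$-smooth components, sigmoidal networks with $2l+2$ hidden layers attain the rate

$$n^{-\frac{2p}{2p+d^*}}\tag{1}$$

up to a logarithmic factor. We use the following common description of models and networks.

**Definition 2.** A **composition of depth $L$ and width $r$** is a function $f$ on $[0,1]^d$ given by

$$z_{i,k}=h_{i,k}\big(A_{i,k}(x,z_1,\dots,z_{i-1})\big),\qquad f(x)=A_{L+1}(x,z_1,\dots,z_L),\tag{2}$$

where $1\le i\le L$, $1\le k\le r$ and $z_i=(z_{i,1},\dots,z_{i,r})$. The pair $(i,k)$ is a **node** in layer $i$, the real-valued function $h_{i,k}$ is its **module**, and the value of $A_{i,k}$ is its **argument**. Unless stated otherwise, the **connecting maps** $A_{i,k},A_{L+1}$ are affine.

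The class $\mathcal G_p(L,r,\Lambda)$ consists of the compositions whose modules have $d^*$ variables and satisfy $\|h_{i,k}\|_{(p)}\le\Lambda$, and whose connecting maps have coefficients in $[-\Lambda,\Lambda]$.

A module may be cut off smoothly outside the compact range of its argument. Hence, on $[0,1]^d$, every $(p,C)$-smooth generalized hierarchical interaction model of order $d^*$ and level $l$ belongs to some $\mathcal G_p(l+1,r,\Lambda)$.

### 1.3 The role of depth

The rate (1) and its extensions (Schmidt-Hieber (2020), Kohler and Langer (2021), Nagler and Langer (2026)) are often given as an explanation for the success of deep networks. Their proofs stack one subnetwork per level, and so show that depth is sufficient. The matching minimax lower bounds vary a single module and do not show that depth is needed.

There are reasons to doubt that it is. Smoothness alone can be exploited at constant depth (Bauer and Kohler (2019), Y. Liu et al. (2026)). By the theorem of Kolmogorov (1957), every continuous function is a composition of depth two with continuous univariate modules, and those of the first layer can be taken Lipschitz continuous (Fridman (1967)).

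Known separations answer different questions. Eldan and Shamir (2016) separate one hidden layer from two as the dimension grows. Telgarsky (2016) uses rapidly oscillating targets. Safran (2026) proves an exponential hierarchy for ReLU networks by a construction on an exponentially large scale. Elbrächter and Petersen (2026) compare compositions with linear expansions. For unrestricted networks in growing dimension, Vardi and Shamir (2020) relate separations between constant depths to open problems on threshold circuits.

The usual tools do not apply to hierarchical models either. The entropy argument behind Vitushkin's theorem (see Vitushkin (2004)) cannot detect depth, because $\mathcal G_p(L,r,\Lambda)$ has $\varepsilon$-entropy of order $\varepsilon^{-d^*/p}$ for every $L\ge1$. Counting oscillations along a line does not help, because on a line the model is just a smooth univariate function.

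### 1.4 Main results in this article

We prove, for every $l\ge2$ and already for $d=d^*+1$, that depth $l-1$ costs a power of $n$ in (1) for every fixed width. Theorem 1 treats sigmoidal networks with an arbitrary number of neurons and $p=1$. Theorem 2 treats arbitrary modules under a smoothness constraint and all $p\ge1$. Theorem 3 shows that Kolmogorov's reduction of depth has no Lipschitz or smoother counterpart at any depth. To our knowledge these are the first results showing that each further layer of a hierarchical model is needed for its optimal rate.

The proof views a network as a data structure that reads a bounded number of table cells for each input, as in the cell probe model of Yao (1981). Random sampling of cells is due to Katz and Trevisan (2000) and Siegel (2004); see also Panigrahy, Talwar and Wieder (2010). The hard function is a form of pointer chasing (Nisan and Wigderson (1993)), arranged as a Feistel network (Luby and Rackoff (1988)). The new difficulty is that a smooth module with many degrees of freedom can change only the last digits of the next argument. We overcome it by a sampling argument that passes from each layer to the preceding one at a different scale.

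### 1.5 Notation

Throughout, $d>d^*\ge1$, $l\ge2$ and $p\ge1$. The letter $c$ denotes positive constants that may change from line to line. They do not depend on $n$ or on the large parameters $W,\Lambda,Q$ below. We write $\sigma(u)=1/(1+e^{-u})$ and $T_\beta u=\max\{-\beta,\min\{u,\beta\}\}$. A box is a product of bounded intervals $[a,b)$. Periodic means $1$-periodic in each variable. Integer parts of vectors are taken componentwise.

### 1.6 Outline

Section 2 contains the statistical results, and Section 3 the application to superpositions. The proofs are in Section 4.

## 2 Nonparametric regression estimation with too few layers

Let $\mathcal F(L,r,W)$ be the set of compositions of depth $L$ and width $r$ whose modules have the form

$$h(u)=\sum_{i_1,\dots,i_D=1}^{J}c_{i_1,\dots,i_D}\prod_{k=1}^{D}\sigma\big(b_{k,i_k}u^{(k)}+b'_{k,i_k}\big),\qquad D\le r,\quad J^D\le W.\tag{3}$$

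All weights, including those of the connecting maps, are bounded in absolute value by $W^r$. For fixed $L$ and $r$ there are $O(W)$ weights.

If $D=1$ in every module, we obtain feedforward networks with $L$ hidden layers and skip connections, in which the neurons of each layer use at most $r$ directions. These include Kolmogorov–Arnold networks (Z. Liu et al. (2024)) of any fixed shape with sigmoidal expansions on the edges.

Fix $r_0\in\mathbb N$ and $\Lambda_0\ge1$. Let $\mathcal D_p$ be the class of distributions with

$$X\in[0,1]^d,\qquad |Y-m(X)|\le1,\qquad m\in\mathcal G_p(l,r_0,\Lambda_0).$$

Choose $\beta$ such that $|m|\le\beta-1$ throughout this class. The least squares estimate based on a class $\mathcal F$ is

$$m_n=T_\beta\tilde m_n,\qquad \tilde m_n\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n|Y_i-f(X_i)|^2,\tag{4}$$

with any measurable choice of the minimizer.

**Theorem 1.** *Let $r\ge\max\{3,d^*,r_0\}$ and let $m_n$ be based on $\mathcal F(L,r,W_n)$.*

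**a)** *If $L\ge l$ and $W_n=\lceil(n/\log n)^{d^*/(2+d^*)}\rceil$, then for sufficiently large $n$*

$$\sup_{\mathcal D_1}\mathbf E\int|m_n-m|^2\,d\mathbf P_X\le c\Big(\frac{\log n}{n}\Big)^{\frac2{2+d^*}}.$$

**b)** *If $1\le L<l$, there is $\kappa>0$ such that, for every sequence $(W_n)$ and sufficiently large $n$,*

$$\sup_{\mathcal D_1}\mathbf E\int|m_n-m|^2\,d\mathbf P_X\ge n^{-\frac2{2+d^*}+\kappa}.$$

Instead of counting weights, one can control the smoothness of the fitted modules, in the spirit of Horowitz and Mammen (2007). The modules may then be computed by subnetworks of any size.

**Theorem 2.** *Let $p\ge1$, $r\in\mathbb N$ and $1\le L<l$, and let $m_n$ be based on $\mathcal G_p(L,r,\Lambda_n)$. There is $\kappa>0$ such that, for every sequence $\Lambda_n\ge1$ and sufficiently large $n$,*

$$\sup_{\mathcal D_p}\mathbf E\int|m_n-m|^2\,d\mathbf P_X\ge n^{-\frac{2p}{2p+d^*}+\kappa}.$$

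**Remark 1.** The hard regression functions have width one, while $r$ is arbitrary. So no fixed width compensates for a missing layer. The underlying approximation bound, Theorem 5, holds for every member of the class and hence for every method of training.

**Remark 2.** Theorem 1 b) remains true if each connecting map may also be an arbitrary sigmoidal feedforward network with at most $r$ hidden layers and at most $W^{1-1/r}$ weights, each bounded by $W^r$. These extra layers are not counted in $L$. Our proof covers this case.

**Remark 3.** Our $\kappa$ is small and tends to zero as $r$ or $l$ grows. We do not cover layers with of the order of $W$ unrelated directions, which include fully connected networks and the blocks of Bauer and Kohler (2019) with free inner weights. For $p>1$ we claim no lower bound in terms of the number of weights alone.

## 3 Application to superpositions

**Theorem 3.** *For every $p\ge1$ and $l\ge2$ there is $m\in\mathcal G_p(l,1,1)$ with the following property. If $f$ is a composition of depth $l-1$ and of any width, whose modules are $(p,C)$-smooth functions of $d^*$ variables for some $C$, then*

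$$\{x\in[0,1]^d: f(x)=m(x)\}$$

*has Lebesgue measure zero. Moreover, $m$ satisfies a $(p,1)$-smooth generalized hierarchical interaction model of order $d^*$ and level $l$.*

For $d=2$ and $d^*=p=1$, this gives an $l$-fold superposition of univariate Lipschitz functions and addition that is not an $(l-1)$-fold one, however many summands are allowed.

**Corollary 1.** *For $p\ge1$ and $d>d^*$, the classes of $(p,C)$-smooth generalized hierarchical interaction models of order $d^*$ on $[0,1]^d$, with $C$ and the numbers of summands unrestricted, increase strictly with the level.*

**Proof.** Coordinate projections are admissible components, so each level is contained in the next. If levels $k$ and $k+1$ coincided, the recursive definition would make all higher levels equal to level $k$. All these functions would then have depth at most $k+1$. This contradicts Theorem 3 with $l=k+2$. $\square$

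## 4 Proofs

### 4.1 Outline of the proofs

Section 4.2 proves a lower bound for compositions of piecewise polynomial tables. Section 4.3 transfers it to $\mathcal F$ and $\mathcal G_p$. Section 4.4 shows that a class large enough to escape this bound has too large an estimation error, and completes the proofs.

The upper bound uses the following known inequality.

**Lemma 1.** *Let $|Y|\le\beta$, and let $\mathcal N$ be the covering number of $\mathcal F$ at radius $1/n$ in the supremum norm on $[0,1]^d$. Then the estimate (4) satisfies*

$$\mathbf E\int|m_n-m|^2\,d\mathbf P_X\le c\,\frac{1+\log\mathcal N}{n}+2\inf_{f\in\mathcal F}\int|f-m|^2\,d\mathbf P_X,$$

*where $c$ depends only on $\beta$.*

**Proof.** See Theorem 11.4 and the proof of Theorem 11.5 in Györfi et al. (2002). This is the bounded version of Lemma 1 in Bauer and Kohler (2019). $\square$

We also need the stability of compositions.

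**Lemma 2.** *There is a constant $b$, depending only on $d,L,r$, such that the following holds for $\Gamma\ge2$ and every composition in $\mathcal G_p(L,r,\Gamma)$ or $\mathcal F(L,r,\Gamma)$. All components of all arguments lie in $[-\Gamma^b,\Gamma^b]$. Let $\tau\le\Gamma^{-b}$. Change each weight of the connecting maps by at most $\tau$, and replace each module by any function within $\tau$ of it on $[-2\Gamma^b,2\Gamma^b]^D$. Then all arguments and the output change by at most $\Gamma^b\tau$ in the supremum norm.*

**Proof.** The original modules are bounded and Lipschitz continuous, with constants polynomial in $\Gamma$. On inputs of polynomial size, the connecting maps are bounded, and Lipschitz continuous in their inputs and weights, again with polynomial constants. This includes the maps of Remark 2. So the errors $\Delta_i$ after layer $i$ satisfy $\Delta_i\le\Gamma^c(\Delta_{i-1}+\tau)$ as long as the arguments have moved by at most one. Induction over $i$ proves the assertion for large $b$. $\square$

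### 4.2 A lower bound for compositions of tables

In Sections 4.2 and 4.3, $X$ is uniform on $[0,1)^d$. We assume $r\ge\max\{3,d^*\}$ without loss of generality and put $t=rl$.

For periodic $g_1,\dots,g_l:\mathbb R^{d^*}\to\mathbb R$, set $w=(x^{(3)},\dots,x^{(d^*+1)})$, which is empty if $d^*=1$, and

$$u_0=x^{(1)},\qquad u_1=x^{(2)},\qquad u_{j+1}=u_{j-1}+g_j(u_j,w)\quad(1\le j\le l).\tag{5}$$

We call $m=u_{l+1}$ the **chain** of $g_1,\dots,g_l$. If all $\|g_j\|_{(p)}\le1$, then $m\in\mathcal G_p(l,1,1)$. By induction, $u_{j+1}$ is a generalized hierarchical interaction model of order $d^*$ and level $j$.

Let $Q$ be a large integer. A **table composition** is a function of the form (2), with continuous connecting maps and modules of at most $r$ variables, in which each node has finitely many **cells**. A cell consists of the name of its node, a box $B$, a polynomial, and an **enlarged box** $B^+\supseteq B$. We require the following.

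- The boxes $B$ of one node are disjoint and cover all its arguments. On each of them the module equals the polynomial of the cell.
- No point lies in more than $3^r$ enlarged boxes of one node.
- The data of each cell are rational and take at most $Q$ bits in a fixed standard encoding.

The cell whose box $B$ contains the argument at $x$ is called **active** at $x$.

Starting from $s_{l+1}=s$, $\nu_{l+1}=0$ and $\lambda_{l+1}=1$, define integers for $j=l,\dots,1$ by

$$s_j=\lceil s_{j+1}/p\rceil+1,\qquad \nu_j=\nu_{j+1}+\lambda_{j+1}+5,\qquad \lambda_j=t(d^*\nu_j+2)+4.\tag{6}$$

The $\nu_j$ and $\lambda_j$ do not depend on $s$, whereas $s_j\ge s/p^l$. We can therefore fix $s\in\mathbb N$, depending only on $p,d^*,l,r$, such that for $1\le j\le l$

$$s_j\ge r(\nu_j+\lambda_j+\lambda_{j+1}),\qquad\text{and}\qquad s_j\le s_{j+1}\ \text{ if }p>1.\tag{7}$$

Put $\delta_j=Q^{-s_j}$. Let $\mathcal A$ be a finite set of tuples of connecting maps with

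$$\log_2|\mathcal A|\le\delta_j^{-(1-1/r)d^*}\qquad(1\le j\le l).\tag{8}$$

**Definition 3.** A function $f$ is **$(Q,\mathcal A)$-tabulated** if there are table compositions $F_1,\dots,F_l$ of depth $l-1$ and width $r$, with connecting maps from $\mathcal A$, such that:

(i) $F_j$ has at most $\delta_j^{-d^*}$ cells.

(ii) $|F_l-f|\le\delta_{l+1}$ on $[0,1]^d$.

(iii) For $2\le j\le l$, every $x$ and every node $v$, the argument of $v$ in $F_{j-1}$ lies in the enlarged box of the active cell of $v$ in $F_j$.

One should think of the $F_j$ as one composition computed at $l$ precisions.

**Theorem 4.** *For every $\gamma\in(0,1)$ there are $Q_0$ and $c$ such that the following holds. Let $Q\ge Q_0$, let $\mathcal A$ satisfy (8), and let $g_1^0,\dots,g_l^0$ be continuous periodic functions bounded by one. Then there are periodic functions $\psi_j$ with $\|\psi_j\|_{(p)}\le c/Q$ such that the chain $m$ of $g_j=g_j^0+\psi_j$ satisfies*

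$$\mathbf P\{|f(X)-m(X)|\le Q^{-s}\}\le\gamma$$

*for every $(Q,\mathcal A)$-tabulated $f$.*

The idea is to store an incompressible table in each $\psi_j$. A composition that can locate $u_{j+1}$ must first read a cell that locates $u_j$, since otherwise a small random sample of its cells would reveal much of the $j$-th table. Each such step costs one layer.

**Proof.** Put $\eta=\gamma/(2l)$. All $o(1)$ terms refer to $Q\to\infty$ and are uniform in $f$, $\mathcal A$ and the $g_j^0$.

*Step 1: the functions $\psi_j$.* Set

$$M_j=Q^{s_j-\nu_j},\quad N_j=M_j^{d^*}\quad(j\le l+1),\qquad K_j=Q^{\lambda_{j+1}+2}\quad(j\le l).$$

From $ps_j\le s_{j+1}+2p$ and (6) we get

$$p(s_j-\nu_j)\le s_{j+1}-(\nu_j-2)=s_{j+1}-\nu_{j+1}-\lambda_{j+1}-3.$$

Hence

$$K_jM_j^p/M_{j+1}\le1/Q.\tag{9}$$

Fix a smooth $\phi:\mathbb R^{d^*}\to[0,1]$, supported in $(0,1)^{d^*}$, that equals one on a set of measure at least $1-\eta$. Call the $N_j$ elements of $(\mathbb Z/M_j\mathbb Z)^{d^*}$ the **$j$-addresses**. For a map $H_j$ from the $j$-addresses to $\{0,\dots,K_j-1\}$, to be chosen in Step 2, put

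$$\psi_j(u)=\sum_{k\in\mathbb Z^{d^*}}\frac{H_j(k\bmod M_j)}{M_{j+1}}\,\phi(M_ju-k).$$

The summands have disjoint supports, so (9) gives $\|\psi_j\|_{(p)}\le c/Q$. The $j$-address of $x$ is

$$a_j(x)=\lfloor M_j\cdot(u_j,w)\rfloor\bmod M_j.$$

The map $(y,z,w)\mapsto(z,y+g_j(z,w),w)$ preserves the uniform distribution on the torus. Thus $(u_j,u_{j+1},w)$ is uniform modulo one for each $j$. In particular, $a_j(X)$ is uniform. If $\mathbf P_a$ denotes the law of $X$ given $a_j(X)=a$, then for all $a'$

$$\mathbf P_a\{a_{j+1}=a'\}\le\frac1{M_{j+1}}\Big(\frac{M_j}{M_{j+1}}\Big)^{d^*-1}=\frac{N_j}{M_jN_{j+1}}.\tag{10}$$

Let $G_j$ be the set of $x$ for which $\phi$ equals one at the fractional part of $M_j\cdot(u_j,w)$. Then $\mathbf P_X(G_j)\ge1-\eta$. For $y\in\{0,\dots,K_j-1\}$, let $a_{j+1}^y(x)$ be the $(j+1)$-address obtained when $u_{j+1}$ is replaced by

$$u_{j-1}+g_j^0(u_j,w)+y/M_{j+1}.$$

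These $K_j$ addresses are distinct, because $K_j\le M_{j+1}$. On $G_j$, the one with $y=H_j(a_j(x))$ equals $a_{j+1}(x)$. Among the tables, $a_j$, $\mathbf P_a$, $G_j$ and $a_{j+1}^y$ depend only on $H_1,\dots,H_{j-1}$.

*Step 2: incompressible tables.* We regard the output of a table composition $F$ of depth $l-1$ as an additional node in layer $l$, with argument $(F(x),w)$.

A **$(j+1)$-label** is a triple $(v,B,a')$. Here $v$ is a node in one of the layers $1,\dots,j$, the box $B$ takes at most $Q$ bits, and $a'$ is a $(j+1)$-address. A **$j$-message** consists of

- an element of $\mathcal A$,
- a list of cells in the layers $1,\dots,j-1$, with disjoint boxes for each node, some of which are marked,
- a list of $(j+1)$-labels.

Put

$$\rho=Q^{-d^*\nu_j-2},\qquad \rho'=\frac{N_j}{N_{j+1}Q^{\lambda_{j+1}+2}}.$$

Both lie in $(0,1)$. A message defines a function $\zeta(x,y)$ as follows. Try to evaluate the layers $1,\dots,j-1$ at $x$, using only the listed cells. If some argument lies in no listed box of its node, put $\zeta(x,y)=0$. Otherwise the arguments of all nodes in the layers $1,\dots,j$ are determined. Let $k$ be the number of unmarked cells that were used. If some listed label $(v,B,a')$ has $a'=a_{j+1}^y(x)$ and the argument of $v$ lies in $B$, put $\zeta(x,y)=1/(\rho^k\rho')$. If not, put $\zeta(x,y)=0$.

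For a $j$-address $a$ define

$$Z(a,y)=\int_{G_j}\zeta(x,y)\,\mathbf P_a(dx),\qquad \mathcal L(a)=\{y:Z(a,y)\ge\eta/4\}.$$

The message **hits** $a$ if $|\mathcal L(a)|\le K_j/Q$ and $H_j(a)\in\mathcal L(a)$. We choose $H_1,\dots,H_l$ successively so that

$$\text{no $j$-message of at most $N_j$ bits hits $\eta N_j/4$ or more addresses.}\tag{11}$$

This is possible. Given $H_1,\dots,H_{j-1}$, the lists $\mathcal L(a)$ of a fixed message do not depend on $H_j$. For a uniformly random $H_j$, that message therefore hits at least $\eta N_j/4$ addresses with probability at most $2^{N_j}Q^{-\eta N_j/4}$. There are fewer than $2^{N_j+1}$ messages of at most $N_j$ bits, and $(8Q^{-\eta/4})^{N_j}<1$ for large $Q$.

The function $m$ is now fixed.

*Step 3: the induction.* Let $f$ be tabulated by $F_1,\dots,F_l$. A $(j+1)$-label $(v,B,a')$ **fits** $x$ if the argument of $v$ in $F_j$ at $x$ lies in $B$. A set $E$ of inputs is **$(j+1)$-located** if there is a family of $(j+1)$-labels such that

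(a) the family has at most $N_{j+1}Q^{\lambda_{j+1}}$ members,

(b) at most $Q^{\lambda_{j+1}}$ of them fit any given $x\in[0,1)^d$,

(c) for every $x\in E$, some member with address $a_{j+1}(x)$ fits $x$.

The set $E_{l+1}=\{x:|f(x)-m(x)|\le Q^{-s}\}$ is $(l+1)$-located. To see this, write $M=M_{l+1}=Q^s$. By (ii), $|F_l-m|\le2/M$ on $E_{l+1}$. Also $|m|\le2l+1$. For each $k\in\mathbb Z\times\{0,\dots,M-1\}^{d^*-1}$ with $|k^{(1)}|\le(2l+2)M$, take the label that consists of the output node, the box

$$M^{-1}\big(k+[-2,3)\times[0,1)^{d^*-1}\big)$$

and the address $k\bmod M$. There are at most $(4l+5)N_{l+1}$ such labels, at most five fit any $x$, and (c) holds.

Now let $1\le j\le l$, and suppose that $E_{j+1}$ is $(j+1)$-located. Let $C(x)$ be the set of cells of $F_j$ in the layers $1,\dots,j-1$ that are active at $x$. Then $|C(x)|\le t$. Put

$$\theta=\rho^t/Q=Q^{3-\lambda_j}.$$

A cell is **heavy** for a $j$-address $a$ if it belongs to $C(X)$ with $\mathbf P_a$-probability greater than $\theta$. At most $t/\theta$ cells are heavy for any one address. A cell is **popular** if it is heavy for more than $Q^2/\theta$ addresses. By double counting, at most $tN_j/Q^2$ cells are popular.

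Let $C'(x)$ consist of the cells in $C(x)$ that are not popular, and define

$$E_j=\{x:\ \text{some cell in }C'(x)\text{ is heavy for }a_j(x)\}.$$

For $j\ge2$ the set $E_j$ is $j$-located. Indeed, for each cell that is not popular and each address $a$ for which it is heavy, take the label $(v,B^+,a)$ formed with the node and the enlarged box of the cell. The node lies in a layer at most $j-1$. There are at most $tN_j/\theta\le N_jQ^{\lambda_j}$ such labels. At most $t3^rQ^2/\theta\le Q^{\lambda_j}$ of them fit any $x$. Property (c) follows from Definition 3 (iii).

In Step 4 we show that

$$\mathbf P_X(E)\le\eta,\qquad\text{where }E=(E_{j+1}\cap G_j)\setminus E_j.\tag{12}$$

This gives $\mathbf P_X(E_{j+1})\le\mathbf P_X(E_j)+2\eta$. For $j=1$ all sets $C(x)$ are empty, so $E_1=\emptyset$. Hence $\mathbf P_X(E_{l+1})\le2l\eta=\gamma$, which is the assertion.

*Step 4: proof of (12).* Suppose that $\mathbf P_X(E)>\eta$. Since $a_j(X)$ is uniform, at least $\eta N_j/2$ addresses satisfy $\mathbf P_a(E)\ge\eta/2$. Call them good.

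We draw a random $j$-message. Let $S$ contain all popular cells, which we mark, and each other cell of $F_j$ in the layers $1,\dots,j-1$ with probability $\rho$. Let $S'$ contain each $(j+1)$-address with probability $\rho'$. All choices are independent. The message consists of the connecting maps of $F_j$, the cells in $S$, and those labels of the family locating $E_{j+1}$ whose address lies in $S'$. A star will refer to this randomization.

*The message is short.* By (i), $F_j$ has at most $N_jQ^{d^*\nu_j}$ cells. Together with (a) and the bound on popular cells, this shows that the expected number of listed cells and labels is at most $(t+2)N_j/Q^2$. With probability $1-o(1)$ their number is thus at most $N_jQ^{-3/2}$. Each takes $O(Q)$ bits. By (7) and (8), $\log_2|\mathcal A|\le N_j/Q$. So the message has at most $N_j$ bits with probability $1-o(1)$.

*The lists are short.* The boxes of a node are disjoint. Therefore the evaluation in Step 2 succeeds exactly when $C(x)\subseteq S$, and it then reproduces the arguments of $F_j$. It follows that $\mathbf E^*\zeta(x,y)=1$ if some label of the family with address $a_{j+1}^y(x)$ fits $x$, and that $\zeta(x,y)=0$ otherwise. These addresses are distinct for distinct $y$, so (b) gives

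$$\mathbf E^*\sum_yZ(a,y)\le Q^{\lambda_{j+1}}.$$

By Markov's inequality,

$$\mathbf P^*\{|\mathcal L(a)|>K_j/Q\}\le\frac4{\eta Q}.\tag{13}$$

*The lists contain the true values.* Let $a$ be good. For $x\in E$ with $a_j(x)=a$, property (c) and $E\subseteq G_j$ give

$$\zeta(x,H_j(a))=\xi(x):=\frac{1_{\{C'(x)\subseteq S\}}}{\rho^{|C'(x)|}}\cdot\frac{1_{\{a_{j+1}(x)\in S'\}}}{\rho'}.$$

Hence $Z(a,H_j(a))\ge Z_a:=\int_E\xi\,d\mathbf P_a$, and $\mathbf E^*Z_a=\mathbf P_a(E)\ge\eta/2$. By independence of the choices,

$$\operatorname{Cov}^*(\xi(x),\xi(x'))\le\rho^{-t}\Big(1_{\{C'(x)\cap C'(x')\ne\emptyset\}}+\frac1{\rho'}1_{\{a_{j+1}(x)=a_{j+1}(x')\}}\Big).$$

Since $x\notin E_j$, no cell of $C'(x)$ is heavy for $a$. The integral of the first indicator with respect to $\mathbf P_a(dx')$ is therefore at most $t\theta$. For the second indicator we use (10). This yields

$$\operatorname{Var}^*Z_a\le\rho^{-t}\Big(t\theta+\frac{Q^{\lambda_{j+1}+2}}{M_j}\Big)=\frac tQ+\frac{Q^{\lambda_j+\lambda_{j+1}-2}}{M_j}\le\frac{t+1}Q,$$

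where the last step uses (7). By Chebyshev's inequality, $H_j(a)\in\mathcal L(a)$ with probability $1-o(1)$.

In view of (13), each good address is hit with probability $1-o(1)$. By Markov's inequality, at least half of the good addresses are hit with probability $1-o(1)$. So some realization of the message has at most $N_j$ bits and hits at least $\eta N_j/4$ addresses. This contradicts (11). $\square$

### 4.3 Approximation of hierarchical models by compositions of smaller depth

**Theorem 5.** *For all $p,d,d^*,l,r$ there is $\kappa_0>0$ such that the following holds for every $\gamma\in(0,1)$.*

**a)** *For every sufficiently large $W$ there is $m\in\mathcal G_1(l,1,1)$ with*

$$\mathbf P\{|f(X)-m(X)|\le W^{-1/d^*+\kappa_0}\}\le\gamma\qquad\text{for all }f\in\mathcal F(l-1,r,W).$$

**b)** *For every sufficiently large $\Lambda$ there is $m\in\mathcal G_p(l,1,1)$ with*

$$\mathbf P\{|f(X)-m(X)|\le\Lambda^{-1/\kappa_0}\}\le\gamma\qquad\text{for all }f\in\mathcal G_p(l-1,r,\Lambda).$$

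The next two lemmas reduce this to Theorem 4. In both, $b$ is the constant of Lemma 2 for depth $l-1$.

**Lemma 3.** *Let $p=1$. For sufficiently large $Q$ there is $\mathcal A$ satisfying (8) such that every $f\in\mathcal F(l-1,r,W)$ with $W\le Q^{d^*(s+1/2)}$ is $(Q,\mathcal A)$-tabulated.*

**Proof.** The classes increase with $W$, so let $W=\lfloor Q^{d^*(s+1/2)}\rfloor$. Put $\tau=\delta_{l+1}W^{-b}$. Round the weights of the connecting maps to multiples of a fixed negative power of $Q$ below $\tau$. Let $\mathcal A$ be the set of all tuples that can arise. Then $\log_2|\mathcal A|=O(\log W)$, or $O(W^{1-1/r}\log W)$ in the setting of Remark 2. Since $s_j\ge s+1$ for $j\le l$, condition (8) holds in both cases.

The function $\sigma$ is analytic and bounded by one on the strip $|\operatorname{Im}z|\le\pi/2$. On any interval of length two, its Taylor polynomial of degree $k$ at the midpoint therefore has error $O((2/\pi)^k)$. Outside $(-k+1,k-1)$, it is within $e^{1-k}$ of $0$ or $1$.

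Take $k=\lceil c\log W\rceil$ with $c$ large, and consider one variable $u$ of a module (3). For each of its $J$ neurons with nonzero slope, cut the axis at the points where the input of the neuron is an integer in $[-k,k]$. Round these points to the nearest multiples of $1/(4W^r)$, which changes that input by at most $1/8$. This divides an interval with integer endpoints around $[-2W^b,2W^b]$ into $O(J\log W)$ pieces. On each piece, the input of each neuron either varies by at most two or avoids $(-k+1,k-1)$.

On each product of such pieces, the module is thus within $\tau/2$ of a polynomial of degree $O(\log W)$ whose coefficients have size $W^{O(\log W)}$. Rounding each coefficient to $O(\log^2W)$ bits adds an error of at most $\tau/2$. So every cell takes $(\log W)^{O(1)}\le Q$ bits. The number of cells is

$$O(W\log^rW)\le Q^{d^*(s+1)}\le\delta_j^{-d^*}\qquad(j\le l).$$

Let $F_1=\dots=F_l$ be the resulting table composition, with $B^+=B$. Then (ii) follows from Lemma 2, and (iii) is trivial. $\square$

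**Lemma 4.** *Let $p\ge1$. For sufficiently large $Q$ there is $\mathcal A$ satisfying (8) such that every $f\in\mathcal G_p(l-1,r,\Lambda)$ with $\Lambda\le Q^{1/(2b+3)}$ is $(Q,\mathcal A)$-tabulated.*

**Proof.** We may assume $\Lambda=Q^{1/(2b+3)}$, so that $\Lambda^{b+1}=o(\sqrt Q)$. Put $\tau_j=\delta_{j+1}/(2\Lambda^b)$. Round the connecting maps as in Lemma 3, with precision below all $\tau_j$. Then $\log_2|\mathcal A|=O(\log Q)$.

To define $F_j$, cover $[-2\Lambda^b,2\Lambda^b]^{d^*}$ by the cubes of a grid with side $\lceil\sqrt Q\rceil\delta_j$. There are $o(\delta_j^{-d^*})$ of them, which gives (i). On each cube, replace the module by its Taylor polynomial of degree $\lceil p\rceil-1$ at the centre. Since $\delta_j^p\le Q^{-p}\delta_{j+1}$, the error is at most

$$c\Lambda(\sqrt Q\,\delta_j)^p\le c\Lambda Q^{-1/2}\delta_{j+1}\le\tau_j/2.$$

Round the coefficients to $O(\log Q)$ bits, with a further error of at most $\tau_j/2$. Let $B^+$ be the concentric cube with three times the side of $B$.

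By Lemma 2, the arguments and the output of $F_j$ are within $\delta_{j+1}/2$ of those of $f$. This gives (ii). If $p>1$, then by (7) the arguments in $F_{j-1}$ and $F_j$ differ by at most $(\delta_j+\delta_{j+1})/2\le\delta_j$. This gives (iii).

If $p=1$, replace every $F_j$ by $F_l$. Then (iii) is trivial, and (i) persists because $\delta_j\le\delta_l$. $\square$

**Proof of Theorem 5.** Apply Theorem 4 with $g_j^0=0$. For large $Q$ the chain belongs to $\mathcal G_p(l,1,1)$.

In a), take $p=1$ and the smallest $Q$ with $W\le Q^{d^*(s+1/2)}$, and use Lemma 3. If $\kappa_0<1/(d^*(2s+1))$, then $Q^{-s}\ge W^{-1/d^*+\kappa_0}$ for large $W$.

In b), take $Q=\lceil\Lambda^{2b+3}\rceil$ and use Lemma 4. If $1/\kappa_0>(2b+3)s$, then $Q^{-s}\ge\Lambda^{-1/\kappa_0}$ for large $\Lambda$. $\square$

### 4.4 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1 a).** Write $W=W_n$ and $J=\lfloor W^{1/d^*}\rfloor$. By Lemma 2, it suffices to approximate each module $h$ of $m$ on a fixed cube $[-R,R]^{d^*}$. Put $\xi_i=-R+2R(i-1)/J$ and

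$$\chi_1=1=2\sigma(0),\qquad \chi_i(u)=\sigma(J^2(u-\xi_i))\quad(2\le i\le J),\qquad\chi_{J+1}=0.$$

The differences $\chi_i-\chi_{i+1}$ are nonnegative and sum to one. For $|u|\le R$, those with $|\xi_i-u|>4R/J$ sum to at most $2e^{-2RJ}$. Since $h$ is bounded and Lipschitz continuous,

$$\sum_{i_1,\dots,i_{d^*}=1}^Jh(\xi_{i_1},\dots,\xi_{i_{d^*}})\prod_{k=1}^{d^*}(\chi_{i_k}-\chi_{i_k+1})(u^{(k)})$$

is within $c/J$ of $h$ on the cube. After expansion it has the form (3), with weights at most $W^3$ for large $n$. So some $f\in\mathcal F(L,r,W)$ satisfies $|f-m|\le cW^{-1/d^*}$ on $[0,1]^d$.

The networks have $O(W)$ weights of size at most $W^r$, and there are $W^{O(1)}$ choices for the parameters $D,J$ of the modules. By (3) and Lemma 2, the output is Lipschitz continuous in the weights with constant $W^{O(1)}$. Hence $\log\mathcal N\le cW\log n$. Lemma 1 bounds the expected error by $c(W\log n/n+W^{-2/d^*})$, which gives the assertion. $\square$

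**Proof of Theorem 1 b) and Theorem 2.** In the case of Theorem 1 put $p=1$. Let $\varepsilon\in(0,p/d^*)$ be small, and set

$$J=\big\lceil n^{(1+\varepsilon)/(2p+d^*)}\big\rceil,\qquad N=J^{d^*}.$$

For each $n$ we distinguish two cases.

*Case 1: $W_n\le N$, respectively $\Lambda_n\le n^\varepsilon$.* Let $X$ be uniform and $Y=m(X)$, where $m$ comes from Theorem 5 with $\gamma=1/2$ and $W=N$, respectively $\Lambda=n^\varepsilon$. Since $|m|\le\beta-1$, we have $|T_\beta f-m|\ge\min\{1,|f-m|\}$. We may assume $\kappa_0<1/d^*$. The $L_2$ error is then at least

$$\tfrac12N^{-2/d^*+2\kappa_0},\qquad\text{respectively}\qquad\tfrac12n^{-2\varepsilon/\kappa_0}.$$

For sufficiently small $\varepsilon$, both exceed (1) by a positive power of $n$. We fix such an $\varepsilon$.

*Case 2: $W_n>N$, respectively $\Lambda_n>n^\varepsilon$.* Let $X$ be uniform on the $N$ points of

$$\{1/J,2/J,\dots,1\}^{d^*}\times\{0\}^{d-d^*},$$

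and let $Y$ be an independent random sign. Then $m=0$. Put $\omega=\sqrt{N/n}\,\log n$, which tends to zero. We claim that the class of the estimate interpolates all values in $[-\omega,\omega]$ at these points.

For networks, consider the neurons $\sigma(J^2u-J(i-\tfrac12))$, $1\le i\le J$. Their values at $1/J,\dots,1$ form a matrix that is entrywise within $e^{-J/2}$ of the triangular matrix of ones. For large $J$, its inverse therefore has maximum row sum norm at most four. So one module (3) interpolates with coefficients at most $4^{d^*}$.

For $\mathcal G_p$, use one module that is a sum of disjointly supported smooth bumps. Its norm is at most

$$c\,\omega J^p\le c\,n^{\varepsilon/2}\log n\le\Lambda_n.$$

This proves the claim.

Since $n/N$ grows like a power of $n$, with probability tending to one each point carries between $n/(2N)$ and $2n/N$ observations. Condition on such a design, and let $\bar Y_1,\dots,\bar Y_N$ be the averages at the points. Then $\mathbf E\bar Y_i^2\ge N/(2n)$. By Hoeffding's inequality,

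$$\mathbf P\{\max_i|\bar Y_i|>\omega\}\le2N\exp(-(\log n)^2/4)=o(1/n).$$

Outside this event, the claim forces every least squares solution to take the value $\bar Y_i$ at the $i$-th point. As $|\bar Y_i|\le1$, truncation has no effect. The expected $L_2$ error is therefore at least

$$\frac N{4n}\ge\frac14\,n^{-\frac{2p}{2p+d^*}+\frac{\varepsilon d^*}{2p+d^*}}$$

for large $n$. The two cases together prove both assertions. $\square$

**Proof of Theorem 3.** Start from $g_1=\dots=g_l=0$. For the integers $k\ge\max\{3,d^*\}$ in increasing order, apply Theorem 4 with $r=k$, $\gamma=1/k$ and the current functions as $g_j^0$. Add the resulting $\psi_j$ to these functions. Let $m^{(k)}$ be the new chain, and let $\varepsilon_k$ be the value of $Q^{-s}$ at this stage.

At stage $k$, choose $\mathcal A$ as in Lemma 4 and $Q$ so large that

- all functions in $\mathcal G_p(l-1,k,k)$ are $(Q,\mathcal A)$-tabulated,
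- $\|\psi_j\|_{(p)}\le2^{-k}$ for all $j$,
- the chain changes uniformly by at most $2^{-k}\varepsilon_i$ for every earlier stage $i$.

The last requirement can be met because the current functions are Lipschitz continuous and $\|\psi_j\|_\infty\le c/Q$.

The functions $g_j$ converge to limits of norm at most one. The chain $m$ of these limits lies in $\mathcal G_p(l,1,1)$, is a model of level $l$ by (5), and satisfies $|m-m^{(k)}|\le\varepsilon_k$ for every $k$.

Let $f$ be as in the theorem. After its modules are cut off, $f\in\mathcal G_p(l-1,k,k)$ for all large $k$. For these $k$,

$$\mathbf P\{f(X)=m(X)\}\le\mathbf P\{|f(X)-m^{(k)}(X)|\le\varepsilon_k\}\le1/k,$$

where $X$ is uniform. Letting $k\to\infty$ completes the proof. $\square$
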